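# A Short Soundness Proof for Gradual Verification with Symbolic Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradual verifier proves what it can statically and leaves run-time checks for the rest. Zimmerman, DiVincenzo, and Aldrich formalized such a verifier, based on symbolic execution and implicit dynamic frames. They stated its soundness as two progress theorems and a preservation theorem, supported by sixty lemmas. We prove soundness from seven short lemmas, for the same well-formed programs, the same rules up to listed misprints, and the same notion of valid state. The main tool is the least permission set that satisfies a formula: consuming the formula subtracts this set, and producing it adds the set back. We obtain preservation in full, as well as the first progress theorem with its tacit reachability premise made explicit. The second progress theorem is false as printed. We give a counterexample and prove a corrected statement that yields the intended guarantee without changing any check.

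## 1 Introduction

Gradual verification [Bader et al. 2018] lets a programmer leave part of a specification unknown, as in `? * x.f == 2`. The verifier may then assume facts that it cannot prove, provided that it emits run-time checks for them. Wise et al. [2020] carried this idea to implicit dynamic frames [Smans et al. 2012] with recursive predicates. DiVincenzo et al. [2025] implemented it in Gradual C0, on top of the symbolic execution engine of Viper [Müller et al. 2016].

Zimmerman et al. [2024], whom we cite as ZDA, modeled this verifier for a language called GVL<sub>C0</sub>. Their soundness result says that the emitted checks suffice: a program that passes them never gets stuck under a semantics that tests every contract, invariant, assertion, and heap access. The proof relates many judgements by separate inductions. Its recent extension by Torek et al. [2026] keeps that structure.

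This paper gives a shorter proof, which rests on three observations.

First, in a fixed heap and environment, a satisfiable formula $\psi$ has a least satisfying permission set $\mathrm{own}(\psi)$. Unlike the exact footprint around which ZDA organize their proof, this set is additive over the separating conjunction. Each assertion becomes a set inclusion. The inductions for enlarging, shrinking, and splitting permission sets then disappear, and exclusion frames are justified by a set difference.

Second, symbolic execution never blocks, so the concrete state can decide each of its branches. This replaces the progress lemma and the path-condition lemma for each symbolic judgement.

Third, each statement has an *opening*, which evaluates and consumes, and a *closing*, which adds to the state. One lemma about openings serves both progress and preservation. Calls and loops can then be treated together.

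Our contributions are as follows.

- A self-contained proof of progress and preservation for all well-formed GVL<sub>C0</sub> programs (§5, §6). It uses no lemma of ZDA. Sections 2–4 restate their system, and Appendix A records how we resolve its misprints.
- A counterexample to the printed form of their second progress theorem, and a correction (§7).

## 2 GVL<sub>C0</sub>

### 2.1 Definition

```
e ::= l | x | e.f | e ⊕ e | !e | e && e | e || e
φ ::= e | acc(e.f) | p(ē) | φ * φ | if e then φ else φ
ψ ::= φ | ? * φ
s ::= skip | s; s | x = e | x.f = e | x = alloc(S) | y = m(ē)
    | assert φ | if e then s else s | while e invariant ψ do s
    | fold p(ē) | unfold p(ē)
```

A program $\Pi$ consists of structs, predicates, methods, and an entry statement. A predicate $p$ has a formula $\mathrm{body}(p)$. A method $m$ has formulas $\mathrm{pre}(m)$ and $\mathrm{post}(m)$ and a statement $\mathrm{body}(m)$, which assigns the variable `result`. We write $\bar x$ for the parameters of the predicate or method at hand, and $\mathrm{mod}(s)$ for the variables assigned in $s$.

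Formulas $\varphi$ are *precise*, and formulas $? * \varphi$ are *imprecise*. A formula is *completely precise* if it and all predicate bodies that it refers to, recursively, are precise. A *specification* is a formula that is imprecise or self-framed (§3.2).

As in ZDA, programs are *well-formed*:

- They are well typed and initialize variables before use.
- No method assigns to its parameters.
- Contracts and predicate bodies mention only their parameters, and `result` in a postcondition.
- Preconditions, postconditions, loop invariants, and predicate bodies are specifications.

Operators are total, all values respect types, sequencing is associative, and the entry statement ends in `skip`.

### 2.2 Representation

Terms $t,u$ are built from symbols, literals, and operators. A *chunk* is a field chunk $\langle f,t,t'\rangle$ or a predicate chunk $\langle p,\bar t\rangle$. A symbolic state $\sigma=\langle\iota,P,O,\gamma,g\rangle$ consists of:

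- an imprecision flag $\iota$;
- a *precise heap* $P$, which is a set of chunks;
- an *optimistic heap* $O$, which is a set of field chunks;
- a store $\gamma$ from variables to terms;
- a path condition $g$.

The *empty state* has $\iota$ unset, empty heaps and store, and $g=\mathtt{true}$.

A *symbolic permission* $\theta$ is $\langle u,f\rangle$ or $\langle p,\bar u\rangle$. The chunk $\langle f,t,t'\rangle$ *matches* $\langle u,f\rangle$ if $g$ implies $t=u$. Likewise, $\langle p,\bar t\rangle$ matches $\langle p,\bar u\rangle$ if $g$ implies $\bar t=\bar u$. A *check* is a term, a symbolic permission, $\mathrm{sep}(\Theta_1,\Theta_2)$ for two sets of symbolic permissions, or $\bot$.

We present ZDA's judgements as nondeterministic procedures that update a symbolic state and emit checks. A *run* of a procedure is a derivation of the judgement. The procedures use these primitives:

- *Assume* $t$: conjoin $t$ to $g$.
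- *Branch on* $t$: choose a side and conjoin $t$ or $\neg t$ to $g$. The conjunct is called a *decision*.
- *Demand* $r$: emit $r$ if $\iota$ is set, and emit $\bot$ otherwise.
- *Add* $h$: put the chunk $h$ in $P$.
- Act *under* a store: use that store temporarily, then restore the old one.

### 2.3 Evaluating expressions

There are two evaluators, eval and peval. Both look variables up in $\gamma$ and translate literals and operators into terms. Only eval short-circuits. For `&&` and `||` it evaluates the left operand, branches on it, and then returns that term or evaluates the right operand, as the side requires. In contrast, peval evaluates both operands and never changes the state.

For $e.f$, both first evaluate $e$ to $u$. If a chunk of $P$, or failing that of $O$, matches $\langle u,f\rangle$, they return its value. Otherwise they demand $\langle u,f\rangle$ and return a fresh symbol $t$, which *stands for* $\langle u,f\rangle$. In that case, if $\iota$ is set, eval also puts $\langle f,u,t\rangle$ in $O$.

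### 2.4 Consuming formulas

Consume evaluates expressions by peval in a *reference state* $\sigma_E$. This is the state in which the outermost consume began, with its path condition kept current. Consume returns the set $\Theta$ of symbolic permissions named by the atoms that it visits.

A chunk $\langle f,t,t'\rangle$ *may alias* $\langle u,f\rangle$ if $\iota$ is set and $g\wedge t=u$ is satisfiable, or if $\iota$ is unset and the chunk matches.

- **$e$.** Evaluate $e$ to $t$. Unless $g$ implies $t$, demand $t$ and assume $t$.
- **$\mathtt{acc}(e.f)$.** Evaluate $e$ to $u$. If no chunk matches $\langle u,f\rangle$, demand it. Delete from both heaps every chunk that may alias it. If no chunk of $P$ matched, also delete all predicate chunks.
- **$p(\bar e)$.** Evaluate $\bar e$ to $\bar u$. If a chunk matches $\langle p,\bar u\rangle$, delete that chunk and empty $O$. Otherwise demand $\langle p,\bar u\rangle$ and empty both heaps.
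- **$\varphi_1*\varphi_2$.** Consume $\varphi_1$ and then $\varphi_2$, obtaining $\Theta_1$ and $\Theta_2$. If either emitted a symbolic permission, emit $\mathrm{sep}(\Theta_1,\Theta_2)$.
- **Conditional.** Evaluate the condition, branch on it, and consume the chosen side.
- **$?*\varphi$.** Consume $\varphi$ with the flag set in $\sigma_E$ only. Then set $\iota$ and empty both heaps.

In the first three cases, if the demand emits $\bot$, the state is left unchanged.

### 2.5 Producing formulas

Produce evaluates expressions by peval in the current state and discards the resulting checks.

- **$e$.** Assume its term.
- **$\mathtt{acc}(e.f)$.** Evaluate $e$ to $u$ and add $\langle f,u,t\rangle$, where $t$ is fresh and stands for $\langle u,f\rangle$.
- **$p(\bar e)$.** Evaluate $\bar e$ to $\bar u$ and add $\langle p,\bar u\rangle$.
- **$\varphi_1*\varphi_2$.** Produce $\varphi_1$ and then $\varphi_2$.
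- **Conditional.** Evaluate the condition, branch on it, and produce the chosen side.
- **$?*\varphi$.** Set $\iota$ and produce $\varphi$.

### 2.6 Executing statements

A *verification state* $\Sigma$ is $\mathsf{init}$, $\mathsf{final}$, or $\langle\sigma,s,\psi_0\rangle$. Its *goal* $\psi_0$ is the formula to be established after $s$. Table 1 cuts each of ZDA's statement rules in two.

**Table 1. Symbolic execution.**

| Statement | Opening | Closing |
|---|---|---|
| `skip`, with more to follow | none | none |
| $x=e$ | eval $e$ to $t$ | bind $x$ to $t$ |
| $x.f=e$ | eval $e$ to $t$; consume $\mathtt{acc}(x.f)$ | add $\langle f,\gamma(x),t\rangle$ |
| $x=\mathtt{alloc}(S)$ | none | bind $x$ to a fresh $t$; add $\langle f,t,\text{default}\rangle$ for each field $f$ of $S$ |
| `if` with condition $e$ | eval $e$ to $t$ | branch on $t$ |
| `assert` $\varphi$ | consume $?*\varphi$ | produce $?*\varphi$; reset all but $g$ to the state before the opening |
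| `fold` $p(\bar e)$ | eval $\bar e$ to $\bar t$; consume $\mathrm{body}(p)$ under $[\bar x\mapsto\bar t]$ | add $\langle p,\bar t\rangle$ |
| `unfold` $p(\bar e)$ | eval $\bar e$ to $\bar t$; consume $p(\bar e)$ | produce $\mathrm{body}(p)$ under $[\bar x\mapsto\bar t]$ |
| $y=m(\bar e)$ | eval $\bar e$ to $\bar t$; consume $\mathrm{pre}(m)$ under $[\bar x\mapsto\bar t]$ | for a fresh $u$, produce $\mathrm{post}(m)$ under $[\bar x\mapsto\bar t,\mathtt{result}\mapsto u]$; bind $y$ to $u$ |
| loop with invariant $\psi$ and body $b$ | consume $\psi$ | bind $\mathrm{mod}(b)$ to fresh symbols; produce $\psi$ |
| last `skip` | consume the goal | none |

A verification state is *reachable* if it arises from $\mathsf{init}$ by the following moves.

- **Entry.** From $\mathsf{init}$, go to the entry statement with the empty state and goal `true`.
- **Method.** From $\mathsf{init}$, take the empty state, bind the parameters of a method $m$ to fresh symbols, and produce $\mathrm{pre}(m)$. Go to $\mathrm{body}(m);\mathtt{skip}$ with goal $\mathrm{post}(m)$.
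- **Step.** At a statement other than a loop, run its opening and closing and move past it. An `if` continues with the chosen side, and a last `skip` leads to $\mathsf{final}$.

At a loop with condition $e$, invariant $\psi$, and body $b$, there are three moves.

- **Repeat.** Run the opening and closing, and stay at the loop.
- **Exit.** Run the opening and closing, peval $e$ to $t$, assume $\neg t$, and move past the loop.
- **Body.** Unset $\iota$, empty both heaps, run the closing, peval $e$ to $t$, and assume $t$. Go to $b;\mathtt{skip}$ with goal $\psi$.

Only eval enlarges $O$, and it does so only when $\iota$ is set. The flag is reset only together with the heaps. Hence every symbolic state that arises, and every one considered below, satisfies:

$$\text{if } \iota \text{ is unset, then } O=\emptyset. \tag{1}$$

### 2.7 Guarding execution

A *guard* of $\langle\sigma,s,\psi_0\rangle$ is a run of the opening of the first statement of $s$. At a loop, the guard continues with the closing and with peval of the condition. A guard reports its final path condition $g'$, its checks $\mathcal R$, and a symbolic *exclusion frame* $\Theta$.

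At a call or loop whose consumed formula is not completely precise, $\Theta$ consists of the permissions of all chunks left after the opening. Otherwise $\Theta=\emptyset$. The guard of $\mathsf{init}$ has $g'=\mathtt{true}$ and $\mathcal R=\Theta=\emptyset$.

## 3 Executing GVL<sub>C0</sub>

### 3.1 Representation

A *cell* is a pair $\langle v,f\rangle$, where $v$ is an object reference or `null`. A heap $H$ gives every cell a value. A *permission set* $\alpha$ is a set of cells with non-null receivers. An environment $\rho$ maps variables to values.

A *frame* is a triple $\langle\alpha,\rho,s\rangle$. A dynamic state $\Gamma$ is $\mathsf{init}$, $\mathsf{final}$, or a heap with a nonempty stack of frames.

Given $H$ and $\rho$, short-circuit evaluation of $e$ yields a value $[\![e]\!]$ and reads a set of cells $\mathrm{rd}(e)$. It *succeeds* if it reads no field of `null`. The set $\alpha$ *frames* $e$ if $\mathrm{rd}(e)\subseteq\alpha$, in which case evaluation succeeds.

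### 3.2 Asserting formulas

To *unroll* a formula in $H$ and $\rho$, evaluate its expressions, follow the selected side of each conditional, and enter the body of each instance $p(\bar e)$ with the environment $[\bar x\mapsto[\![\bar e]\!]]$. A finite unrolling determines three sets:

- $\mathrm{rd}^+(\psi)$, the cells read;
- $\mathrm{rd}(\psi)$, the cells read outside predicate bodies;
- the *exact footprint* $\lfloor\psi\rfloor$, which consists of $\mathrm{rd}^+(\psi)$ and all cells named by `acc` atoms.

Satisfaction is the least relation $\langle H,\alpha,\rho\rangle\models\psi$ closed under the following clauses. We omit $H$ and $\rho$ when they are clear. Every evaluation mentioned must succeed.

- $\alpha\models e$ if $[\![e]\!]=\mathtt{true}$.
- $\alpha\models\mathtt{acc}(e.f)$ if $\langle[\![e]\!],f\rangle\in\alpha$.
- $\alpha\models\varphi_1*\varphi_2$ if disjoint subsets of $\alpha$ satisfy $\varphi_1$ and $\varphi_2$.
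- $\alpha$ satisfies a conditional if it satisfies the selected side.
- $\alpha\models p(\bar e)$ if $\alpha\models\mathrm{body}(p)$ in $[\bar x\mapsto[\![\bar e]\!]]$.
- $\alpha\models{?*\varphi}$ if $\alpha\models\varphi$ and $\mathrm{rd}^+(\varphi)\subseteq\alpha$.

A precise formula $\varphi$ is *self-framed* if, in every $H$ and $\rho$, $\alpha\models\varphi$ implies $\mathrm{rd}(\varphi)\subseteq\alpha$. The *maximal footprint* $\mathrm{max}_\alpha(\psi)$ is $\lfloor\psi\rfloor$ if $\psi$ is completely precise, and $\alpha$ otherwise.

### 3.3 Executing statements

A *step* takes an exclusion frame $X$, which is a set of cells withheld from a callee or loop body. The state $\mathsf{init}$ steps to a single frame that holds the entry statement and no permissions. Table 2 gives the other steps, for a top frame with permissions $\alpha$ and environment $\rho$. A step that neither pushes nor pops moves past its statement.

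**Table 2. Dynamic execution.**

| Statement | Premises | Effect |
|---|---|---|
| `skip` with more to follow, `fold`, `unfold` | none | none |
| $x=e$ | $\alpha$ frames $e$ | set $\rho(x)$ to $[\![e]\!]$ |
| $x.f=e$ | $\alpha$ frames $e$; $\alpha\models\mathtt{acc}(x.f)$ | set $H(\rho(x),f)$ to $[\![e]\!]$ |
| $x=\mathtt{alloc}(S)$ | none | bind $x$ to an unused reference; give its cells default values and add them to $\alpha$ |
| `if` with condition $e$ | $\alpha$ frames $e$ | continue with the selected side |
| `assert` $\varphi$ | $\alpha\models{?*\varphi}$ | none |
| $y=m(\bar e)$ | $\alpha$ frames $\bar e$; $\alpha\setminus X\models\mathrm{pre}(m)$ in $\rho'=[\bar x\mapsto[\![\bar e]\!]]$ | push $\langle\alpha',\rho',\mathrm{body}(m);\mathtt{skip}\rangle$ |
| loop with $e,\psi,b$ | $\alpha$ frames $e$; $\alpha\setminus X\models\psi$ | if $[\![e]\!]$ is true, push $\langle\alpha',\rho,b;\mathtt{skip}\rangle$ |
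| last `skip` above $y=m(\bar e)$ | $\alpha\models\mathrm{post}(m)$ | pop; set $y$ to $\rho(\mathtt{result})$ and move past the call |
| last `skip` above a loop | $\alpha$ satisfies the invariant | pop; adopt $\rho$ and stay at the loop |
| last `skip` in the only frame | none | go to $\mathsf{final}$ |

Let $\psi$ be the formula asserted by a push or pop. A push transfers $\alpha'=\mathrm{max}_{\alpha\setminus X}(\psi)$, and the suspended frame keeps $\alpha\setminus\alpha'$. A pop adds $\mathrm{max}_\alpha(\psi)$ to the permissions of the frame below.

A dynamic state is *reachable* if steps lead to it from $\mathsf{init}$. A *transition* $\Pi\vdash\Gamma,X\to\Gamma'$ is a step from a reachable state, or a step to $\mathsf{final}$.

## 4 Correspondence

A *valuation* $V$ is a finite map from symbols to values, extended to terms. Fix $H$ and $V$. The footprint of $\langle f,t,t'\rangle$ or $\langle t,f\rangle$ is $\{\langle V(t),f\rangle\}$. The footprint of $\langle p,\bar t\rangle$ is $\lfloor\mathrm{body}(p)\rfloor$ in $[\bar x\mapsto V(\bar t)]$. We write $\lfloor\cdot\rfloor$ for these too, with $\lfloor\Theta\rfloor$ the union over a set and $\lfloor\sigma\rfloor$ the union over both heaps of $\sigma$.

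We say that $\langle H,\alpha,\rho\rangle$ *models* $\sigma$, written $\langle H,\alpha,\rho\rangle\models_V\sigma$ or just $\alpha\models\sigma$, when:

- $V(g)=\mathtt{true}$, and $V(\gamma(x))=\rho(x)$ for every $x$ in the domain of $\gamma$;
- every field chunk $\langle f,t,t'\rangle$ has $\langle V(t),f\rangle\in\alpha$ and $H(V(t),f)=V(t')$;
- every predicate chunk $\langle p,\bar t\rangle$ has $\alpha\models\mathrm{body}(p)$ in $[\bar x\mapsto V(\bar t)]$;
- distinct chunks of $P$ have disjoint footprints.

Extending $V$ or deleting chunks preserves this relation.

Checks *hold in* $\alpha$ as follows. A term holds if its value is true. The check $\langle t,f\rangle$ holds if its cell is in $\alpha$. The check $\langle p,\bar t\rangle$ holds under the same condition as a predicate chunk. The check $\mathrm{sep}(\Theta_1,\Theta_2)$ holds if $\lfloor\Theta_1\rfloor$ and $\lfloor\Theta_2\rfloor$ are disjoint. The check $\bot$ never holds. Checks hold in $\Gamma$ if they hold for its heap and top permission set.

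## 5 Soundness

### 5.1 Corresponding valuations

Given a heap $H$, a run extends a valuation $V$ to its *corresponding valuation* $V'$, one fresh symbol at a time. A symbol that stands for $\langle u,f\rangle$ receives the value $H(V'(u),f)$. In the guard of a loop, the new symbol for $x\in\mathrm{mod}(b)$ receives $\rho(x)$. Guards create no other symbols. For runs outside guards, we will specify the values of any others.

We call a run **guided** if all its decisions are true under $V'$. Two facts follow from the form of the procedures.

- **(G1)** A guard with $V'(g')=\mathtt{true}$ is guided, because each decision is a conjunct of $g'$.
- **(G2)** Every procedure has a guided run from every state on whose symbols $V$ is defined. The procedures recurse on syntax and their cases are exhaustive, with failure expressed by emitting $\bot$. At a branch on $t$, the value of $t$ is already determined, so we choose the true side.

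### 5.2 Valid states

Fix $H$. A stack *lies under* $(\Sigma,V)$ if it is empty or satisfies the following. It has the form $\langle\beta,\rho_0,s_0\rangle\cdot S_0$, where $s_0$ begins with a call or loop. Moreover, there are a reachable $\Sigma_0$ with statement $s_0$, a valuation $V_0$ defined on $\Sigma_0$, and a run of the opening from $\Sigma_0$ to a state $\sigma_1$, such that:

- **(V1)** $\langle H,\beta,\rho_0\rangle\models_{V_0}\sigma_1$.
- **(V2)** $S_0$ lies under $(\Sigma_0,V_0)$.
- **(V3)** For a loop, the goal of $\Sigma$ is the invariant. For a call of $m$ with argument terms $\bar t$, the goal of $\Sigma$ is $\mathrm{post}(m)$, and the store $\gamma$ of $\Sigma$ has $V(\gamma(\bar x))=V_0(\bar t)$.

Let $\Sigma$ be reachable and let $V$ be defined on it. They *validate* $\Gamma$ if $\Gamma=\Sigma\in\{\mathsf{init},\mathsf{final}\}$, or if

$$\Gamma=\langle H,\langle\alpha,\rho,s\rangle\cdot S\rangle,\qquad \Sigma=\langle\sigma,s,\psi_0\rangle,\qquad \langle H,\alpha,\rho\rangle\models_V\sigma,$$

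and $S$ lies under $(\Sigma,V)$. A state is *valid* if some pair validates it. This is ZDA's definition.

### 5.3 Progress and preservation

In the following theorems, $\Pi$ is well-formed and $\Gamma$ is validated by $\Sigma$ and $V$. For a guard of $\Sigma$ that reports $g'$, $\mathcal R$, and $\Theta$, let $V'$ be the corresponding valuation and let $X=\lfloor\Theta\rfloor$. Checks and footprints are interpreted under $V'$.

**Theorem 1 (Progress, part 1).** *Suppose that a guard of $\Sigma$ is guided, as it is whenever $V'(g')=\mathtt{true}$, and that $\mathcal R$ holds in $\Gamma$. Then $\Gamma$ has a step with exclusion frame $X$. If $\Gamma$ is reachable, this step is a transition of $\Pi$.*

**Theorem 2 (Progress, part 2, corrected).** *If $\Gamma\ne\mathsf{final}$, then $\Sigma$ has a guided guard. Every guided guard whose checks hold in $\Gamma$ has $V'(g')=\mathtt{true}$.*

**Theorem 3 (Preservation).** *Suppose that a guard of $\Sigma$ is guided, that $\mathcal R$ holds in $\Gamma$, and that $\Pi\vdash\Gamma,X\to\Gamma'$. Then $\Gamma'$ is valid.*

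By (G1), Theorems 1 and 3 imply their counterparts in ZDA, once the first is restricted to reachable states. Section 7 explains why that restriction and the change to Theorem 2 are necessary.

Since $\mathsf{init}$ is valid, induction on the execution gives the intended guarantee.

**Corollary.** *Execute a well-formed program from $\mathsf{init}$. At each state, choose a validating pair and a guided guard, test the checks, and step with the guard's exclusion frame. These choices always exist before $\mathsf{final}$, and execution stops only at $\mathsf{final}$ or at a failed check.*

## 6 Proof of soundness

### 6.1 Cross-cutting lemmas

Fix $H$ and $\rho$, and define a partial function by recursion along the unrolling:

$$
\begin{aligned}
\mathrm{own}(e)&=\emptyset &&\text{if } [\![e]\!]=\mathtt{true},\\
\mathrm{own}(\mathtt{acc}(e.f))&=\{\langle[\![e]\!],f\rangle\} &&\text{if } [\![e]\!]\ne\mathtt{null},\\
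\mathrm{own}(\varphi_1*\varphi_2)&=\mathrm{own}(\varphi_1)\cup\mathrm{own}(\varphi_2) &&\text{if these sets are disjoint},\\
\mathrm{own}(\mathtt{if}\ e\ \mathtt{then}\ \varphi_1\ \mathtt{else}\ \varphi_2)&=\mathrm{own}(\varphi_i) &&\text{for the selected side } \varphi_i,\\
\mathrm{own}(p(\bar e))&=\mathrm{own}(\mathrm{body}(p)) &&\text{in } [\bar x\mapsto[\![\bar e]\!]],\\
\mathrm{own}(?*\varphi)&=\mathrm{own}(\varphi)\cup\mathrm{rd}^+(\varphi).
\end{aligned}
$$

It is undefined if a side condition fails, an evaluation does not succeed, or the recursion does not terminate. When defined, it is a permission set.

For example, in `acc(x.f) * x.f == 0` both conjuncts have the same exact footprint, but only the first owns a cell.

**Lemma 1 (Least permissions).**

- (a) *$\alpha\models\psi$ if and only if $\mathrm{own}(\psi)$ is defined and contained in $\alpha$.*
- (b) *If $\mathrm{own}(\psi)$ is defined, then $\lfloor\psi\rfloor=\mathrm{own}(\psi)\cup\mathrm{rd}(\psi)$. If $\psi$ is also a specification, then $\lfloor\psi\rfloor=\mathrm{own}(\psi)$.*
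- (c) *If $\mathrm{own}(\psi)$ is defined, then changing $H$ outside $\lfloor\psi\rfloor$ changes neither $\mathrm{own}(\psi)$ nor $\lfloor\psi\rfloor$.*

*Proof.* (a) The two definitions correspond clause by clause, so we induct on the derivation in one direction and on the recursion in the other. For $*$, note that $\alpha$ has disjoint subsets containing $A_1$ and $A_2$ exactly when $A_1$ and $A_2$ are disjoint subsets of $\alpha$.

(b) We prove both claims by induction on the recursion. The first is immediate for expressions, `acc`, $*$, and conditionals. For $p(\bar e)$, the body is a specification, so

$$\lfloor p(\bar e)\rfloor=\lfloor\mathrm{body}(p)\rfloor\cup\mathrm{rd}(\bar e)=\mathrm{own}(\mathrm{body}(p))\cup\mathrm{rd}(\bar e).$$

For $?*\varphi$, we have $\mathrm{rd}(\varphi)\subseteq\mathrm{rd}^+(\varphi)\subseteq\lfloor\varphi\rfloor=\mathrm{own}(\varphi)\cup\mathrm{rd}(\varphi)$. Hence $\mathrm{own}(?*\varphi)=\lfloor\varphi\rfloor=\lfloor ?*\varphi\rfloor$, which gives both claims. Finally, if $\psi$ is self-framed, then $\mathrm{own}(\psi)\models\psi$ by (a), so $\mathrm{rd}(\psi)\subseteq\mathrm{own}(\psi)$.

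(c) The unrolling consults $H$ only at $\mathrm{rd}^+(\psi)\subseteq\lfloor\psi\rfloor$, so it proceeds identically in the changed heap. It determines both sets. ∎

Call $\langle f,t,t'\rangle$ *true* if $V(t)\neq\mathtt{null}$ and $H(V(t),f)=V(t')$. Call $\langle p,\bar t\rangle$ *true* if $\mathrm{own}(\mathrm{body}(p))$ is defined in $[\bar x\mapsto V(\bar t)]$. By Lemma 1(b), that set is then the chunk's footprint.

**Lemma 2 (Frame).** *Let $\langle H,\alpha,\rho\rangle\models_V\sigma$.*

- (a) *We have $\lfloor\sigma\rfloor\subseteq\alpha$. Moreover, $\langle H',\alpha',\rho\rangle\models_V\sigma$ whenever $\lfloor\sigma\rfloor\subseteq\alpha'$ and $H'$ agrees with $H$ on $\lfloor\sigma\rfloor$.*
- (b) *If $h$ is a true chunk with $\lfloor h\rfloor$ disjoint from $\alpha$, then $\alpha\cup\lfloor h\rfloor$ models $\sigma$ with $h$ added.*

*Proof.* By Lemma 1(a,b), the condition that modeling places on each chunk is that it is true and has its footprint in $\alpha$. Thus $\alpha$ enters only through the inclusion $\lfloor\sigma\rfloor\subseteq\alpha$. By Lemma 1(c), truth and footprints are the same in $H'$. This proves (a). For (b), the new footprint is disjoint from the old ones because they lie in $\alpha$. ∎

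**Lemma 3 (Stacks).** *In a reachable dynamic state:*

- (a) *The permission sets of the frames are pairwise disjoint.*
- (b) *If $\langle\alpha,\rho,s\rangle$ is directly above a call of $m$, then $\mathrm{mod}(s)$ contains no parameter of $m$.*
- (c) *If $\langle\alpha,\rho,s\rangle$ is directly above a loop with body $b$, then $\mathrm{mod}(s)\subseteq\mathrm{mod}(b)$, and the two frames' environments agree outside $\mathrm{mod}(b)$.*

*Proof.* We induct on the execution. Allocation adds unused cells. A push or pop transfers $\mathrm{max}_\beta(\psi)$, where $\beta$ is part of the top permission set and satisfies the specification $\psi$. By Lemma 1, this is a subset of $\beta$. This gives (a).

Parts (b) and (c) hold when the frame is pushed. While it exists, the frame below is unchanged, $\mathrm{mod}(s)$ can only shrink, and $\rho$ changes only within $\mathrm{mod}(s)$. When an inner loop body returns, the last fact is (c) for the popped frame. ∎

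In the next three lemmas, $H$ and $\rho$ are fixed, and $V$ is the corresponding valuation of the run or any extension of it.

### 6.2 Evaluation

**Lemma 4 (Evaluation).** *Let $\alpha\models\sigma$, and let a guided run of eval or peval on $e$ lead from $\sigma$ to $\sigma'$ with result $t$. If its checks hold in $\alpha$, then*

$$V(t)=[\![e]\!],\qquad \mathrm{rd}(e)\subseteq\alpha,\qquad \alpha\models\sigma'.$$

*For peval, the first conclusion holds regardless of the checks.*

*Proof.* We induct on $e$. Literals, variables, and strict operators are immediate. At `&&` and `||`, the decision of eval is true. It therefore preserves modeling, and eval visits the right operand exactly when concrete evaluation does. Since peval visits both operands, it obtains the same boolean value and covers at least the concrete reads.

For $e.f$, let $u$ be the term for $e$ and put $c=\langle V(u),f\rangle=\langle[\![e]\!],f\rangle$. If a chunk matches, then its cell is $c$, because the path condition is true. Hence $V(t)=H(c)$ and $c\in\alpha$.

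Otherwise $V(t)=H(c)$ by the choice of valuation. If the checks hold, the demand did not emit $\bot$, and it gives $c\in\alpha$. These two facts are all that modeling requires of the chunk that eval puts in $O$. ∎

### 6.3 Produce

**Lemma 5 (Produce).** *Let $\beta\models\sigma$, and let $\mathrm{own}(\psi)$ be defined and disjoint from $\beta$. If a guided run produces $\psi$ from $\sigma$ and ends in $\sigma'$, then $\beta\cup\mathrm{own}(\psi)\models\sigma'$.*

*Proof.* We induct on $\psi$. By Lemma 4, every expression is given a term with the correct value.

For an expression, the assumed term is therefore true. For `acc` or a predicate instance, the added chunk is true and has footprint $\mathrm{own}(\psi)$, so Lemma 2(b) applies. For $\varphi_1*\varphi_2$, use the induction hypothesis with $\beta$ and then with $\beta\cup\mathrm{own}(\varphi_1)$. At a conditional, the true decision selects the same side as $\mathrm{own}$. For $?*\varphi$, use the induction hypothesis and enlarge the permission set by Lemma 2(a). ∎

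### 6.4 Consume

**Lemma 6 (Consume).** *Let $\alpha\models\sigma$, and let a guided run consume $\psi$ from $\sigma$ and end in $\sigma'$. If its checks hold in $\alpha$, then $\mathrm{own}(\psi)$ is defined,*

$$\mathrm{own}(\psi)\subseteq\alpha,\qquad\text{and}\qquad \alpha\setminus\mathrm{own}(\psi)\models\sigma'.$$

*Proof.* Consider a sub-run that consumes a precise formula $\varphi$, leads from $\tau$ to $\tau'$, and returns $\Theta$. Suppose that $\beta\subseteq\alpha$ and $\beta\models\tau$. We show by induction on $\varphi$ that $A=\mathrm{own}(\varphi)$ is defined and that:

- (i) $A=\lfloor\Theta\rfloor$ and $A\cup\mathrm{rd}(\varphi)\subseteq\alpha$;
- (ii) $\beta\setminus A\models\tau'$;
- (iii) $A\subseteq\beta$, unless the sub-run emits a symbolic permission.

The reference state has the heaps and store of $\sigma$ and the path condition of $\tau$, so $\alpha$ models it. By Lemma 4, expressions receive their correct values and are framed by $\alpha$. This accounts for $\mathrm{rd}(\varphi)$ in every case.

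**Case 1: an expression.** Its term is implied by the path condition or is checked, so it is true. Thus $A=\emptyset$, and the path condition remains true.

**Case 2: `acc` or a predicate instance.** Here $\Theta=\{\theta\}$. If a chunk $h$ matches $\theta$, then $A=\lfloor\theta\rfloor=\lfloor h\rfloor\subseteq\beta$. Otherwise $\theta$ is emitted, since $\bot$ cannot hold, and Lemma 1 gives $A=\lfloor\theta\rfloor\subseteq\alpha$. This proves (i) and (iii).

For (ii), Lemma 2(a) reduces the claim to showing that every surviving chunk has a footprint disjoint from $A$.

- If $h\in P$ matched, then $h$ is deleted, and the other chunks of $P$ are disjoint from it. This settles the case where $\iota$ is unset, because the match must then be in $P$ and $O$ is empty by (1).
- Any survivor not yet covered is a field chunk, left by an `acc` atom with $\iota$ set. If its cell were that of $\theta$, then $V$ would witness that it may alias $\theta$, and it would have been deleted.

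**Case 3: $\varphi_1*\varphi_2$.** Put $A_i=\mathrm{own}(\varphi_i)$. Apply the induction hypothesis to $\varphi_1$ with $\beta$, and then to $\varphi_2$ with $\beta\setminus A_1$. If no symbolic permission is emitted, (iii) gives $A_1\subseteq\beta$ and $A_2\subseteq\beta\setminus A_1$. Otherwise the separation check and (i) give $A_1\cap A_2=\emptyset$. In both cases $A=A_1\cup A_2$ is defined, and (i)–(iii) follow.

**Case 4: a conditional.** The decision is true, so the induction hypothesis applies to the selected side.

Taking $\beta=\alpha$ proves the lemma for precise $\psi$. For $\psi={?*\varphi}$, Lemma 1(b) and (i) give $\mathrm{own}(\psi)=\mathrm{own}(\varphi)\cup\mathrm{rd}(\varphi)\subseteq\alpha$. The final heaps are empty, and the store and path condition are correct by (ii). Hence every permission set models $\sigma'$. ∎

### 6.5 Progress

Let $\Gamma=\langle H,\langle\alpha,\rho,s\rangle\cdot S\rangle$ be validated by $\Sigma=\langle\sigma,s,\psi_0\rangle$ and $V$. Fix a guided guard whose checks hold, and work under $V'$.

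Suppose that its opening evaluates $\bar e$ to $\bar t$, consumes $\psi$, and ends in $\sigma_1$. The list $\bar e$ may be empty, and we take $\psi=\mathtt{true}$ if nothing is consumed. Put $A=\mathrm{own}(\psi)$, computed in $[\bar x\mapsto[\![\bar e]\!]]$ for a call or `fold`, and in $\rho$ otherwise.

**Lemma 7 (Guards).**

- (a) *$V'(\bar t)=[\![\bar e]\!]$, and $\alpha$ frames $\bar e$.*
- (b) *$A$ is defined, $A\subseteq\alpha\setminus X$, and $\alpha\setminus A\models\sigma_1$.*
- (c) *At a call or loop, $\alpha'=\mathrm{max}_{\alpha\setminus X}(\psi)$ satisfies $A\subseteq\alpha'$ and $\alpha\setminus\alpha'\models\sigma_1$.*
- (d) *At a loop, $\alpha$ models the state after the closing and frames the loop condition, whose term has the correct value.*

*Proof.* Lemma 4 gives (a) and shows that $\alpha$ still models the state after evaluation. By (a), any temporary store agrees with the environment used for $A$. Lemma 6 now gives $A\subseteq\alpha$ and $\alpha\setminus A\models\sigma_1$. In particular, $\lfloor\sigma_1\rfloor\subseteq\alpha\setminus A$. Since $X$ is either empty or $\lfloor\sigma_1\rfloor$, we obtain (b).

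For (c), if $\psi$ is completely precise, then $\alpha'=A$ by Lemma 1(b). Otherwise $\alpha'=\alpha\setminus\lfloor\sigma_1\rfloor$. This set contains $A$, and $\alpha\setminus\alpha'=\lfloor\sigma_1\rfloor$ models $\sigma_1$ by Lemma 2(a).

For (d), the new symbols for $\mathrm{mod}(b)$ take their values from $\rho$, so rebinding preserves modeling. Apply Lemma 5 with $\beta=\alpha\setminus A$, and then Lemma 4. ∎

*Proof of Theorem 1.* The state $\mathsf{init}$ always steps, and $\mathsf{final}$ has no guard. Otherwise, Lemma 7(a,d) supplies every framing premise in Table 2. Any remaining premise asserts the formula that the opening consumed, so it follows from Lemma 7(b) and Lemma 1(a). For a last `skip`, validity ensures that $S$ is empty or begins with a call or loop, and (V3) identifies the consumed goal with the asserted formula. ∎

*Proof of Theorem 2.* The claim is trivial for $\mathsf{init}$. Otherwise the statement of $\Sigma$ ends in `skip`, so a row of Table 1 applies, and (G2) supplies a guided guard. If the checks of a guided guard hold, then its last state is modeled, by Lemma 7(b), or by Lemma 7(d) at a loop. Hence $V'(g')=\mathtt{true}$. ∎

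### 6.6 Preservation

*Proof of Theorem 3.* A transition from $\mathsf{init}$ is matched by Entry. A transition to $\mathsf{final}$ is matched by Step, using the guard's run. In all other cases $\Gamma$ is reachable, and we keep the notation of §6.5. Each new run below is chosen to be guided, by (G2).

We first deal with the frames that remain suspended.

> **(∗)** Suppose that the stack below a frame of $\Gamma$ lies under a verification state with that frame's statement. It continues to do so after extending the valuation, making a Step, Repeat, or Exit move, and changing the heap outside that stack's permission sets.

Indeed, the heap occurs only in (V1), at each level of the stack, where Lemma 2(a) applies. The upper verification state and valuation occur only in (V3). These moves keep the goal and change the store only at variables that the statement assigns. By Lemma 3(b), those variables exclude the parameters in (V3).

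**Case 1: the step neither pushes nor pops.** The step writes only to cells in $\alpha$ or to unused cells, so Lemma 3(a) and (∗) handle $S$. It remains to complete the guard's opening to a move whose result the new top frame models. We start from $\alpha\setminus A\models\sigma_1$.

- For `skip`, there is nothing to prove. For $x=e$ and `if`, Lemma 7(a) shows that both executions bind the same value or choose the same side.
- For $x.f=e$, the set $A$ is the written cell. By Lemma 2(a), $\alpha\setminus A$ still models $\sigma_1$ in the new heap. The added chunk is true there and has footprint $A$, so Lemma 2(b) applies.
- For `alloc`, give the fresh symbol the new reference as its value. The new cells lie outside $\alpha$, so the same two applications of Lemma 2 handle each field.
- For `fold`, the chunk $\langle p,\bar t\rangle$ is true with footprint $A$. Apply Lemma 2(b).
- For `unfold`, $A$ is also $\mathrm{own}(\mathrm{body}(p))$ in $[\bar x\mapsto V'(\bar t)]$. Apply Lemma 5.
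- For `assert`, Lemma 5 shows that the new path condition is true. The other components are those of $\sigma$.
- For a loop with a false condition, reuse the guard's run in the Exit move and apply Lemma 7(d).

**Case 2: the step pushes a frame $\langle\alpha',\rho',s'\rangle$.** Use the Method or Body move. Each binds some variables to fresh symbols in a state with empty heaps, and then produces $\psi$. Give these symbols their values in $\rho'$. Then $\emptyset$ models the state before production, so $A$ models the state after it, by Lemma 5. By Lemma 7(c), $A\subseteq\alpha'$, so $\alpha'$ models it too. For a loop, the further assumption of the condition is true by the last sentence of Lemma 4.

For the newly suspended frame, take $\Sigma$, $V'$, and the guard's opening as witnesses. Lemma 7(c) gives (V1), and validity of $\Gamma$ gives (V2). The choice of goal and parameter values, together with Lemma 7(a), gives (V3).

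**Case 3: the step pops to a frame $\langle\beta,\rho_0,s_0\rangle$.** Let $\Sigma_0$, $V_0$, and an opening that ends in $\tau$ witness this frame, so that $\beta\models\tau$ in $\rho_0$. By (V3), the formula $\psi$ just consumed is the one that this frame's closing produces. Run that closing, and give the fresh symbols for `result` or $\mathrm{mod}(b)$ their values in $\rho$.

The store under which $\psi$ is produced then agrees with $\rho$. For a call this follows from (V3), and for a loop from Lemma 3(c). Also, $A\subseteq\alpha$ is disjoint from $\beta$ by Lemma 3(a). Lemma 5 shows that $\beta\cup A$ models the resulting state in $\rho$. Since $A\subseteq\mathrm{max}_\alpha(\psi)$ by Lemma 1, the resumed frame's permission set models it as well.

For a loop, the resumed frame adopts $\rho$, and the saved opening and this closing form a Repeat move. For a call, they form a Step move. In that case the restored store, updated at $y$, agrees with $\rho_0[y\mapsto\rho(\mathtt{result})]$. In both cases the new verification state is reachable from $\Sigma_0$, and (V2) and (∗) handle the rest of the stack. ∎

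## 7 The printed progress theorems

### 7.1 Example

ZDA's Theorem 2 states that every validated state other than $\mathsf{final}$ has a guard with $V'(g')=\mathtt{true}$, whether or not its checks hold. Consider this well-formed program.

```
int m(int x) requires ? * true ensures ? * true
{ assert x == 0; result = 0 }

y = m(1); skip
```

The state on entry to `m` is reachable. It is validated by a symbolic state with $\iota$ set, empty heaps, store $[x\mapsto\nu]$, and a trivial path condition, together with $V(\nu)=1$. The only guard emits the check $\nu=0$ and assumes it. Its path condition is therefore false under $V'=V$, which contradicts the printed theorem.

Loops give a second counterexample. At a loop with invariant `false`, every guard produces `false`, so no guard has a true path condition.

### 7.2 Diagnosis

ZDA's progress lemma for consume treats the rule SConsumeValueImprecise as though it left the state unchanged. The loop case of their Theorem 2 invokes progress of produce without its hypothesis that the invariant holds.

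The verifier itself behaves correctly in both examples, since it emits a check that fails. The difficulty is that $g'$ mixes decisions, which identify a path, with assumptions, which are justified only after the checks pass. Our Theorem 2 supplies a guard for the actual path in every case, and it gives the printed conclusion whenever that guard's checks pass. Alternatively, let guards report only the conjunction of their decisions. Then "$V'(g')=\mathtt{true}$" means "guided", and the printed wording becomes correct with the same checks and exclusion frames.

The reachability premise of Theorem 1 is a smaller matter. ZDA's rule ExecStep applies only to reachable states, and validity does not imply reachability. For example, take the entry statement `skip; skip` and give its frame one spare permission. This state is valid and has a step, but it has no transition.

## 8 Related work

The system, the notion of valid state, and the progress-and-preservation formulation are due to ZDA, who adapted valuations from Khoo et al. [2010]. ZDA also observe that the exact footprint of a specification is its least permission set, and their lemma on $\Theta$ gives a related fact for consumed formulas. We define the least set for every formula, independently of symbolic execution, and base the whole proof on it. Torek et al. [2026] add unfolding expressions and pure functions, revising some of ZDA's lemmas and reusing most of the others. We do not treat these extensions.

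Assertions with a least satisfying resource are known in separation logic as supported assertions [O'Hearn et al. 2004]. Related notions for implicit dynamic frames appear in Smans et al. [2012], Parkinson and Summers [2012], and Wise et al. [2020]. Letting a concrete execution select a symbolic path is the idea behind concolic testing [Godefroid et al. 2005].

Lemmas 5 and 6 have the familiar form of consume and produce laws, which Lööw et al. [2024] axiomatize. Vogels et al. [2015] prove a core of VeriFast sound through an intermediate semiconcrete execution. Dardinier et al. [2025] mechanize soundness of symbolic execution for a core of Viper. These works do not treat imprecise specifications, residual checks, or exclusion frames.

## 9 Conclusion

For well-formed GVL<sub>C0</sub> programs, soundness reduces to tracking least permission sets. Consume removes such a set, produce restores one, and the exclusion frame reserves the footprint that remains with the caller. Guided runs give the correct form of progress and remove the need for separate existence proofs. A natural next step is to test this argument on unfolding expressions and pure functions, where evaluation itself consumes and produces formulas.

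## A Reading the original rules

Our eval, peval, consume, and produce are ZDA's judgements $\Downarrow$, $\downarrow$, $\rhd$, and $\lhd$. Repeat, Exit, and Body are SVerifyLoop, SExecWhileSkip, and SVerifyLoopBody. Their three framing judgements require $\mathrm{rd}(e)$, $\mathrm{rd}(\psi)$, and $\mathrm{rd}^+(\psi)$ to lie in $\alpha$. Their guards return a whole state, but the theorems use only its path condition.

We follow their Appendices A–C, correcting evident slips in metavariable names and adopting these readings.

1. **From their main text.** SExecAssignField adds its chunk to the heap left after consumption. SGuardAssign reports the state after evaluation. SConsumeAccOptimistic searches the optimistic heap. Field lookup uses the state after evaluation of the receiver.
2. **From their proofs.** SExecAlloc binds its variable. A suspended call consumes the precondition under the parameter store. The rule EFrameImprecise, which is cited but not listed, frames $?*\varphi$ by framing $\varphi$.
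3. **Valuations.** Corresponding valuations are meant to cover all fresh symbols, but a few clauses omit a sub-derivation, such as the evaluation of a loop condition. Section 5.1 applies their rule uniformly. To keep it total, fields of `null` and unbound variables are given default values. Neither can be observed by a successful evaluation in a well-formed program.
4. **Failures.** Some rules discard other checks when they emit $\bot$. This is immaterial, because no set containing $\bot$ holds.
5. **Alternative definitions.** We use the self-framing condition of their appendix, which the one in their main text implies. Our proof works for either of their descriptions of "completely precise", provided that §2.7 and §3.2 use the same one.
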